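# On the Robustness of Spectral Bisection to Helpful Edits: Exact Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral bisection splits a graph by the signs of its Fiedler vector, and it recovers the two communities of a stochastic block model already at logarithmic degree. Bhaskara et al. (NeurIPS 2024) asked how it behaves against a monotone adversary, who may insert edges inside communities and delete edges between them. We answer this question for a fixed ratio $r=p/q$ of the two edge probabilities. Let $d$ be the average degree, $r_0=2$, and $r_k=2+1/(2^{1/k}-1)$. For $r_{k-1}<r<r_k$, the worst-case number of misclassified vertices is of order exactly $n/d^k$, and deletions alone attain it. For an adversary who only inserts edges, the number is $n\exp\big(-(1+o(1))\log^2 d/(2\log\frac{r+1}{r-1})\big)$. Both laws give sharp thresholds for exact recovery. The second lowers the known degree requirement from order $\sqrt n$ to the optimal $\exp(\Theta(\sqrt{\log n}))$.

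## 1 Introduction

Eigenvectors of the graph Laplacian are among the most widely used representations in unsupervised learning. Their simplest use is *spectral bisection*, which splits the vertices by the signs of the second eigenvector. The standard model for this task is the stochastic block model (SBM), where edges appear with probability $p$ inside two hidden communities and $q<p$ between them. In this model spectral bisection is optimal: it recovers the communities exactly down to the information-theoretic threshold [1, 6, 12].

Such a guarantee may depend on regularities of the model that real networks lack. A classical test is the *monotone adversary* [5, 8], who sees the graph and may add edges inside communities and remove edges between them. Every such edit strengthens the planted structure. For instance, a cleaning step that correctly removes some spurious links is a monotone edit.

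In this paper, we determine how many mistakes these edits can cause. Bhaskara et al. [4] proved that spectral bisection withstands arbitrary insertions when the degrees and the spectral gap are at least of order $\sqrt n$. They asked whether this requirement can be lowered, and what happens when deletions are allowed [4, Section 2.3]. Deletions are an obstacle because they move the eigenvector of the expected Laplacian, so there is no fixed vector to perturb around. We answer both questions for the SBM. Our contributions are as follows.

*A staircase law for monotone adversaries (Section 3.1).* The worst-case error is of order $n/d^k$, where the integer $k$ increases by one each time $p/q$ passes $2,\ 3,\ 3+\sqrt2,\dots$ For polynomial degrees, this gives the exact critical ratio for recovery.

*An exact exponent for insertions (Section 3.2).* Without deletions, the error rate decays quasi-polynomially in $d$, and we identify the constant in the exponent. Adaptive insertions defeat exact recovery at every polylogarithmic degree covered by our analysis, and at no polynomial degree.

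*A structural interpretation (Section 4).* Both laws come from one mechanism. The adversary can widen the range of the eigenvector in steps, and each step reduces the number of affected vertices by a factor of $d$. We give explicit attacks that match the upper bounds.

**Related work.** Lei and Rinaldo [9] bound the error of spectral clustering through Euclidean perturbation estimates. Abbe et al. [2] and Deng et al. [6] obtain exact recovery by leave-one-out arguments, which need independent edges. Convex relaxations withstand monotone adversaries [8], even with optimal exponential error rates [7]; see also [10]. So does Boppana's algorithm, which optimizes over diagonal shifts before computing an eigenvector [13]. Monotone edits do shift the threshold for weak recovery [11].

Our work is closest to Bhaskara et al. [4]. Besides the result above, they treat bounded increases of the internal edge probabilities, and they show that the *normalized* Laplacian can fail under such increases. They do not analyze deletions, and they prove no lower bound for the unnormalized Laplacian. We give matching upper and lower bounds for fully adaptive adversaries. Our upper bounds adapt the De Giorgi–Stampacchia truncation method from elliptic equations [14].

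## 2 Preliminaries and problem formulation

### 2.1 Notation and definitions

**Stochastic Block Model.** Let $V=V_1\cup V_2$ with $|V_1|=|V_2|=n/2$, and let $s$ equal $1$ on $V_1$ and $-1$ on $V_2$. In the random graph $G$, each *internal* pair is an edge with probability $p$ and each *crossing* pair with probability $q$, independently. Put

$$a=\frac{np}{2},\qquad b=\frac{nq}{2},\qquad d=a+b,\qquad r=\frac pq .$$

Let $\mathbf A$ and $\mathbf B$ be the $n\times n$ adjacency matrices of the internal and crossing edges, with row sums $a_x$ and $b_x$.

**Spectral Bisection.** The Laplacian of a graph is its degree matrix minus its adjacency matrix. A *Fiedler vector* is a nonzero $u\perp\mathbf 1$ that minimizes the Rayleigh quotient of the Laplacian. We write $\lambda$ for the minimum. The number of misclassified vertices is

$$\operatorname{err}(u)=\min_{\sigma\in\{1,-1\}}\big|\{x:\sigma s_xu_x\le 0\}\big| .$$

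**Conventions.** The ratio $r>1$ is fixed and $n\to\infty$. We assume throughout that $d\ge C_0\log n$ for a sufficiently large constant $C_0$. The positive constants $C_0,c,C$ depend only on $r$, and in Theorem 1 also on $k$. "With high probability" means with probability $1-o(1)$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.2 Problem formulation

**Definition 1.** A *monotone modification* $G'$ of $G$ is obtained by inserting any set of missing internal edges and deleting any set of crossing edges. We write $\operatorname{Err}_{\rm mon}(G)$ for the maximum of $\operatorname{err}(u)$ over all monotone modifications and their Fiedler vectors. Restricting to deletions defines $\operatorname{Err}_{\rm del}(G)$, and restricting to insertions defines $\operatorname{Err}_{\rm ins}(G)$.

Our goal is to determine these quantities for a random $G$.

**Remark 1.** The maximum is taken after $G$ is drawn, with no budget on the edits. Exact recovery against every adversary of a given type therefore means that the corresponding error is zero.

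**Remark 2.** Our lower bounds hold for every Fiedler vector of the attacked graph, and they produce entries of strictly wrong sign. They do not depend on how ties are broken.

## 3 Analyzing the Error of Spectral Bisection

### 3.1 Error Analysis under Insertions and Deletions

Define the critical ratios

$$r_0=2,\qquad r_k=2+\frac1{2^{1/k}-1}\quad(k\ge1).$$

**Theorem 1 (Staircase law).** *Fix an integer $k\ge1$. The following hold with high probability.*

1. *If $r>r_{k-1}$, then $\operatorname{Err}_{\rm mon}(G)\le Cn/d^k$.*
2. *If $r<r_k$, then $\operatorname{Err}_{\rm mon}(G)\ge\operatorname{Err}_{\rm del}(G)\ge\lfloor cn/d^k\rfloor$.*
3. *If $r<2$ and $d\le n^{1/5}$, then $\operatorname{Err}_{\rm mon}(G)\ge cn$.*

Between consecutive critical ratios, the error is thus determined up to a constant factor and rounding. The first steps are shown below. The proof is in Appendices B.3–B.5.

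| $p/q$ | $(1,2)$ | $(2,3)$ | $(3,\,4.414\ldots)$ | $(4.414\ldots,\,5.847\ldots)$ |
|---|---|---|---|---|
| order of the error | $n$ (for $d\le n^{1/5}$) | $n/d$ | $n/d^2$ | $n/d^3$ |

Applying part 1 with $k+1$ and part 2 with $k$ gives the threshold for exact recovery.

**Corollary 1.** *Let $d=n^{\alpha+o(1)}$ with $\frac1{k+1}<\alpha<\frac1k$. If $r>r_k$, then with high probability spectral bisection is exact on every monotone modification of $G$. If $r<r_k$, then with high probability it fails after some deletion of crossing edges.*

For example, at degree $n^{0.9}$ the critical ratio is exactly $3$. Without an adversary, every fixed $r>1$ suffices.

### 3.2 Error Analysis under Insertions Alone

Put

$$\rho=\frac{r+1}{r-1}=\frac d{a-b},\qquad I=\frac{\log^2 d}{2\log\rho}.$$

**Theorem 2 (Exponent under insertions).** *For every fixed $r>1$, with high probability,*

$$\big\lfloor ne^{-(1+o(1))I}\big\rfloor\le\operatorname{Err}_{\rm ins}(G)\le ne^{-(1-o(1))I}.$$

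The proof is in Appendices B.6–B.7. Comparing $I$ with $\log n$ gives the following.

**Corollary 2.** *Fix $\beta\in(0,1)$. If $\log d\ge(1+\beta)\sqrt{2\log\rho\,\log n}$, then $\operatorname{Err}_{\rm ins}(G)=0$ with high probability. If $\log d\le(1-\beta)\sqrt{2\log\rho\,\log n}$, then $\operatorname{Err}_{\rm ins}(G)\ge n^\beta$ with high probability.*

In prior work, [4, Theorem 2] allows the communities to be arbitrary graphs. When applied to the SBM, it requires $d\ge C\sqrt n$ and a sufficiently large ratio $r$. Corollary 2 covers every $r>1$, and its degree requirement is optimal up to a factor $1+o(1)$ in the exponent.

## 4 A Structural Interpretation

Let $u$ be a Fiedler vector of $G'$ and put $w_x=s_xu_x$, so that exact recovery means $w>0$ up to a global sign. Let $\mathbf L_F$ be the Laplacian of the inserted edges. Let $\mathbf B'$ be the adjacency matrix of the surviving crossing edges, with row sums $b'_x$. The eigenvector equation becomes

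$$\big(\mathbf L_F+\operatorname{diag}(\kappa_x)\big)w=h,\qquad h=\mathbf Aw-\mathbf B'w,\qquad \kappa_x=a_x+b'_x-\lambda. \tag{1}$$

We have no bound on $\mathbf L_F$, but the next proposition shows that none is needed. Write $\operatorname{dist}(w,[m,M])$ for the Euclidean distance from $w$ to the cube $[m,M]^V$.

**Proposition 1.** *Let $\mathbf L_F$ be any graph Laplacian, and suppose that $(\mathbf L_F+\operatorname{diag}(\kappa_x))w=h$ with all $\kappa_x\ge\kappa>0$. If $m\le M$ and $\kappa_xm-e_x\le h_x\le\kappa_xM+e_x$ for all $x$, then*

$$\operatorname{dist}(w,[m,M])\le\|e\|/\kappa .$$

Suppose that $w$ lies in an interval up to a small remainder. The matrices $\mathbf A$ and $\mathbf B'$ enlarge the remainder by about $\sqrt d$, and Proposition 1 divides it by about $d$. So $w$ lies in a somewhat wider interval, up to a remainder whose squared norm is $d$ times smaller. The exponent of $d$ in the error counts the rounds that are possible before the interval reaches zero. The two remarks below describe this informally.

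**Remark 3 (Deletions).** For $r>2$, the interval evolves from $m_0=M_0=1$ by

$$M_{j+1}=\frac{aM_j}{a-\lambda},\qquad m_{j+1}=\frac{am_j-bM_j}{a+b-\lambda}. \tag{2}$$

The upper endpoint describes a vertex that has lost almost all its crossing edges. The lower endpoint describes a vertex that keeps them all and whose crossing neighbors sit at the upper endpoint. The worst case is $\lambda=2b$, where induction gives

$$\frac{m_j}{M_j}=\theta_j^*:=\Big(1-\frac2r\Big)\big(2\gamma^{j-1}-1\big),\qquad\gamma=\frac{r-2}{r-1}. \tag{3}$$

The ratio $r_k$ is the solution of $\gamma^k=1/2$. An optimal attack removes crossing edges around a target while leaving the target's own edges in place. This inflates the entries of its crossing neighbors until they outweigh its internal neighbors.

**Remark 4 (Insertions).** Without deletions, $w-\mathbf 1$ has typical size $d^{-1/2}$, and each round widens the interval by a factor $\rho$. About $\log d/(2\log\rho)$ rounds are needed to reach zero. An optimal attack plants one clique in each community. The cliques impose a common bias of order $d^{-1/2}$ on the boundary of a ball, and the eigenvector equation amplifies this bias toward the center.

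## 5 Conclusion

We determined the worst-case error of spectral bisection under adaptive monotone edits of the SBM. With deletions it follows a staircase with explicit critical ratios. With insertions alone it is quasi-polynomial, with an explicit exponent. Our results do not determine the order of the error at $r=r_k$, or for $r<2$ with $d>n^{1/5}$. We also leave open the best constant $C_0$, ratios that vary with $n$, and more than two communities.

## Appendix A Summary of notation

| Notation | Definition |
|---|---|
| $\mathbf J_{\rm in}f$, $\mathbf J_{\rm out}f$ | at $x$, the mean of $f$ over the community of $x$, or over the other community |
| $\mathbf N$, $\bar{\mathbf N}$ | $\mathbf A+\mathbf B$ and $a\mathbf J_{\rm in}+b\mathbf J_{\rm out}$ |
| $\mathbf L$, $\mathbf L'$ | the Laplacians of $G$ and $G'$ |
| $\mathbf H$ | $\operatorname{diag}(s)\,\mathbf L'\operatorname{diag}(s)=\mathbf L_F+\operatorname{diag}(a_x+b'_x)-\mathbf A+\mathbf B'$ |
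| $\bar w$, $\bar b$ | the means of $w_x$ and $b_x$ over $V$ |
| $\xi_x$ | $b_x-\bar b$, which sums to zero on each community |
| $\varepsilon$ | $6\sqrt{\log n/d}$, as small as needed by the choice of $C_0$ |
| $\tau$ | $\log^2d/\sqrt d$, which tends to zero |

Inequalities between vectors are entrywise, and scalars stand for constant vectors. The constants in $c$, $C$ and $O(\cdot)$ may change from line to line. They do not depend on $C_0$, nor on the auxiliary parameter $\eta$ until $\eta$ is fixed. We always take $n$ large.

## Appendix B Proofs

### B.1 Basic estimates

**Lemma 1.** *With high probability, $G$ has the following properties.*

- **(A1)** *$|a_x-a|\le\varepsilon d$ and $|b_x-b|\le\varepsilon d$ for all $x$.*
- **(A2)** *$\|\mathbf A-a\mathbf J_{\rm in}\|\le C\sqrt d$ and $\|\mathbf B-b\mathbf J_{\rm out}\|\le C\sqrt d$.*
- **(A3)** *The set $Z=\{x:\max(|a_x-a|,|b_x-b|)>\tau d\}$ has size at most $ne^{-c\log^4d}$.*
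- **(A4)** *If $q\le1/2$, then $\sum_{x\in V_i}|\xi_x|\ge cn\sqrt d$ for $i=1,2$.*

*Proof.* For a binomial variable $X$ of mean at most $d$, Bernstein's inequality gives

$$\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-t^2/(3d)}\qquad(0\le t\le d). \tag{4}$$

A union bound proves (A1), and Markov's inequality applied to $|Z|$ proves (A3).

For (A2) we use [9, Theorem 5.2]. If a graph has independent edges of probability at most $p$, and $np\ge\log n$, then its adjacency matrix is within $C\sqrt{np}$ of its mean in spectral norm with probability at least $1-n^{-2}$. Here $\mathbb E\mathbf A=a\mathbf J_{\rm in}-p\mathbf I$ and $\mathbb E\mathbf B=b\mathbf J_{\rm out}$.

For (A4), pair up the vertices of $V_i$. The differences $Y=b_x-b_y$ over the pairs are independent, with $b\le\mathbb EY^2\le2b$ and $\mathbb EY^4\le Cb^2$. Hölder's inequality gives $\mathbb E|Y|\ge c\sqrt b$. Since $|\xi_x|+|\xi_y|\ge|Y|$, Chebyshev's inequality finishes the proof. ∎

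We assume (A1)–(A4) from now on. All degrees of $G$ are then at most $2d$. By (A2), for $\mathbf X\in\{\mathbf A,\mathbf B,\mathbf N\}$ and all vectors $f,g$,

$$\|\mathbf Xf\|\le C\sqrt d\,\|f\|+Cd\,\|f\|_1/\sqrt n, \tag{5}$$

$$\mathbf N|g|\le 2d\|g\|/\sqrt n+g^*\quad\text{for some }g^*\ge0\text{ with }\|g^*\|\le C\sqrt d\,\|g\|. \tag{6}$$

Applying (A2) to $\mathbf 1$ shows that the vectors $(a_x-a)$, $(b_x-b)$ and $\xi$ have norm $O(\sqrt{nd})$, and that $\bar b=b+O(\sqrt d)$. Note also that $\sqrt d\le\varepsilon d$.

For every monotone modification, we have $\mathbf Hs=0$, $\mathbf H\mathbf 1=(2b'_x)_x$, $\mathbf Hw=\lambda w$ and $w\perp s$. In particular, $w$ has mean $\bar w$ on each community. Using $\mathbf 1$ as a trial vector, and pairing the eigenvector equation with $\mathbf 1$, we get

$$0\le\lambda\le2\bar b\le2b+C\sqrt d,\qquad \lambda n\bar w=2\sum_xb'_xw_x. \tag{7}$$

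Finally, let $K$ be a clique of $G'$ that no inserted edge leaves, and let $\bar u_K$ be the mean of $u$ on $K$. For $x\in K$, the eigenvector equation reads

$$|K|(u_x-\bar u_K)=\lambda u_x-\sum_{y\notin K,\ y\sim x}(u_x-u_y).$$

The sum has at most $2d$ terms, so

$$|u_x-\bar u_K|\le Cd\|u\|/|K|\qquad(x\in K). \tag{8}$$

### B.2 Proof of Proposition 1

Let $f$ be $w$ clipped to $[m,M]$, and let $g=w-f$. Then $\|g\|=\operatorname{dist}(w,[m,M])$. Each $g_x$ is the same nondecreasing function of $w_x$, so

$$\langle g,\mathbf L_Fw\rangle=\sum_{\{x,y\}\in F}(g_x-g_y)(w_x-w_y)\ge0.$$

If $g_x>0$, then $\kappa_xw_x-h_x\ge\kappa_xg_x-e_x$. If $g_x<0$, then $\kappa_xw_x-h_x\le\kappa_xg_x+e_x$. Hence

$$0\ge\sum_xg_x(\kappa_xw_x-h_x)\ge\kappa\|g\|^2-\|e\|\|g\|.\qquad∎$$

### B.3 Proof of Theorem 1, part 1

In this subsection $r>2$. By (A1) and (7), $\kappa_x\ge a-2b-C\varepsilon d\ge cd$ for all $x$.

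**Lemma 2.** *For every monotone modification, $\bar w\ne0$. Normalize so that $\bar w=1$, and write $w=w_+-w_-$ for the positive and negative parts. Then:*

*(a) $\|w\|^2\le Cn$, and $w$ has at least $cn$ positive entries.*

*(b) The mean $\nu_i$ of $w_-$ on $V_i$ is at most $C/\sqrt d$.*

*(c) For each fixed $j\ge0$ there is a constant $C_j$ with $\operatorname{dist}(w,[-C_j,C_j])^2\le C_jn/d^j$.*

*Proof.* (a) The matrices $\mathbf L_F$ and $\operatorname{diag}(b'_x)+\mathbf B'$ are positive semidefinite, and $\operatorname{diag}(a_x)-\mathbf A$ annihilates $\mathbf 1$. The vector $\delta=w-\bar w\mathbf 1$ satisfies $\mathbf J_{\rm in}\delta=0$. Therefore

$$\lambda\|w\|^2\ge\delta^T(\operatorname{diag}(a_x)-\mathbf A)\delta\ge(a-C\varepsilon d)\|\delta\|^2 .$$

By (7) and $a>2b$, we get $\|\delta\|^2\le(1-c)\|w\|^2$, that is, $n\bar w^2\ge c\|w\|^2$. The count of positive entries follows from $\|w_+\|_1\ge n$ and Cauchy–Schwarz.

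(b) We use a quantitative form of the Perron–Frobenius argument for Fiedler vectors; compare [3]. We have $(\mathbf H-\lambda)w_-=(\mathbf H-\lambda)w_+$ and $\mathbf H-\lambda\succeq-\lambda ss^T/n$. Since $w_+$ and $w_-$ have disjoint supports,

$$-\frac{\lambda n}4(\nu_1-\nu_2)^2\le w_-^T(\mathbf H-\lambda)w_-=w_-^T\mathbf Hw_+\le w_-^T(\mathbf B-\mathbf A)w_+ .$$

The mean of $w_+$ on $V_i$ is $1+\nu_i$. By (A2) and (a), the right side is at most

$$-\frac n2\Big[(a-b)(\nu_1+\nu_2)+a(\nu_1^2+\nu_2^2)-2b\nu_1\nu_2\Big]+Cn\sqrt d .$$

Moreover, $a(\nu_1^2+\nu_2^2)-2b\nu_1\nu_2\ge a(\nu_1-\nu_2)^2$ and $\lambda\le2a$. It follows that $(a-b)(\nu_1+\nu_2)\le C\sqrt d$.

(c) The case $j=0$ is (a). Suppose that $w=f+g$ with $|f|\le C_j$ and $\|g\|^2\le C_jn/d^j$. By (6), $|h|\le\mathbf N|f|+\mathbf N|g|\le C'_jd+g^*$. Proposition 1 gives the case $j+1$. ∎

Now assume $r>r_{k-1}$. Put $\lambda_0=\min(\lambda,2b)$, and define $m_j,M_j$ by (2) with $\lambda_0$ in place of $\lambda$. Then $1\le M_j\le C$ for $j\le k$, and the ratio $\theta_j=m_j/M_j$ satisfies

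$$\theta_{j+1}=\frac{a-\lambda_0}{a+b-\lambda_0}\Big(\theta_j-\frac1r\Big).$$

The prefactor lies in $[\gamma,1]$, while $\theta^*_{j+1}=\gamma(\theta^*_j-1/r)$. By (3) and $r>r_{k-1}$, we have $\theta_j^*\ge\theta_k^*>0$ for $j\le k$. Induction gives $\theta_j^*\le\theta_j\le1$, and hence $c\le m_j\le M_j\le C$ for $j\le k$.

Consider the following two statements:

$$am_j-bM_j-C\varepsilon d-e\le h\le aM_j+C\varepsilon d+e\quad\text{for some $e$ with }\|e\|^2\le Cnd^{1-j}, \tag{P$_j$}$$

$$\operatorname{dist}\big(w,[m_j-C\varepsilon,\,M_j+C\varepsilon]\big)^2\le Cn/d^j. \tag{Q$_j$}$$

**Base case.** We have $\mathbf Aw-\mathbf Bw_+\le h\le\mathbf Aw+\mathbf Bw_-$. By (A2) and Lemma 2(a,b), the vectors $\mathbf Aw-a$, $\mathbf Bw_+-b$ and $\mathbf Bw_-$ all have norm $O(\sqrt{nd})$. This proves (P$_0$).

**(P$_j$) implies (Q$_{j+1}$) for $j<k$.** By (A1) and (7),

$$a-\lambda_0-C\varepsilon d\le\kappa_x\le a+b-\lambda_0+C\varepsilon d .$$

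Since $m_{j+1}>0$, recursion (2) gives

$$\kappa_xM_{j+1}\ge aM_j-C\varepsilon d,\qquad \kappa_xm_{j+1}\le am_j-bM_j+C\varepsilon d .$$

As $\kappa_x\ge cd$, the terms $C\varepsilon d$ are absorbed by moving each endpoint by $C\varepsilon$. Proposition 1 now gives (Q$_{j+1}$).

**(Q$_j$) implies (P$_j$) for $1\le j\le k$.** Write $w=f+g$, where $f$ is $w$ clipped to the interval in (Q$_j$). For small $\varepsilon$ we have $f\ge0$, so $\mathbf Af-\mathbf Bf\le\mathbf Af-\mathbf B'f\le\mathbf Af$. By (6), $|\mathbf Ag-\mathbf B'g|\le C\sqrt d+g^*$. Together with (A1), this gives (P$_j$) with $e=g^*$.

Thus (Q$_k$) holds. Every vertex with $w_x\le0$ contributes at least $(m_k-C\varepsilon)^2\ge c$ to its left side. There are therefore at most $Cn/d^k$ such vertices. ∎

### B.4 Proof of Theorem 1, part 2

If $r\le2$, delete crossing edges independently at random to obtain an SBM with ratio $5/2$ and average degree at least $d/2$. Since $5/2<r_k$, it suffices to treat $2<r<r_k$. Let $m_j,M_j$ follow (2) with $\lambda=2b$. By (3), $m_{k+1}$ is a negative constant.

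**The attack.** Let $\eta>0$ be a small constant. Before $G$ is drawn, fix $R\subset V_1$ with $|R|=\lfloor\eta n/d^k\rfloor$. We may assume that $R\ne\emptyset$, so $|R|\ge\eta n/(2d^k)$. Define:

- $U$, the set of vertices within distance $k-1$ of $R$ in the induced graph $G[V_1]$;
- $W$, the set of vertices of $V_2$ within distance $k$ of $R$ in $G$.

Delete all edges between $W$ and $V_1\setminus U$.

By (A1), $|U|\le C\eta n/d$ and $|W|\le C\eta n$. The set $U$ is independent of the crossing edges, and $q|U|\le C\eta$. So by (4), with high probability,

$$b'_x\le C\varepsilon d\qquad\text{for all }x\in W. \tag{9}$$

**Approximate equations.** Put $\zeta=\varepsilon+\sqrt\eta+(\eta d)^{-1/2}$ and normalize $\bar w=1$. At most $2d|W|$ edges are deleted, so $\sum_x(b_x-b'_x)^2\le C\eta nd^2$. By (7) and Lemma 2(a),

$$\lambda=2b+O(\zeta d).$$

By Lemma 2(c), $w=f+g$ with $|f|\le C$ and $\|g\|^2\le Cn/d^{k+1}$. Put $e=|g|+\mathbf N|g|/d$, so that $\|e\|\le3\|g\|$. Substituting into (1), where now $\mathbf L_F=0$, and using (9), we obtain

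$$(a-2b)f_x=(\mathbf Af)_x+O(\zeta d+de_x)\qquad(x\in W), \tag{10}$$

$$(a-b)f_x=(\mathbf Af)_x-(\mathbf Bf)_x+O(\zeta d+de_x+b_x-b'_x)\qquad(x\in V_1). \tag{11}$$

**Test vectors.** Let $R'\subset R$ be any subset with $|R'|\ge|R|/2$, and let $\mu_0$ be the uniform distribution on $R'$. A *test vector of order $t$* is obtained from $\mu_0$ by applying $t$ factors, each equal to $\mathbf A/a$ or $\mathbf B/b$, with $\mathbf B/b$ used at most once. Call it *crossed* if $\mathbf B/b$ is used. By (A1), (5) and induction on $t$, a test vector $\mu$ of order $t\le k$ is nonnegative and satisfies

$$\|\mu\|_1=1+O(\varepsilon),\qquad\|\mu\|^2\le\frac{Cd^{k-t}}{\eta n}. \tag{12}$$

In particular, $\langle\mu,e\rangle=O(\zeta)$.

We claim that every test vector of order $t\le k+1$ satisfies

$$\langle\mu,f\rangle=O(\zeta)+\begin{cases}M_{k+1-t}&\text{if $\mu$ is crossed},\\ m_{k+1-t}&\text{otherwise.}\end{cases} \tag{13}$$

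We use downward induction on $t$. Both community means of $f$ are $1+O(\zeta)$. If $\mu$ has order $k$, then (A2) and (12) give

$$\langle\mathbf A\mu/a,f\rangle=\langle\mu,\mathbf J_{\rm in}f\rangle+O(\|\mu\|\|f\|/\sqrt d)=1+O(\zeta).$$

The same holds for $\mathbf B/b$. This proves (13) for $t=k+1$.

A crossed vector of order $t\le k$ is supported on $W$. Pairing it with (10) gives (13), by the first recursion in (2).

An uncrossed vector of order $t<k$ is supported on $U$, where $b'_x=b_x$. For the uncrossed vector of order $k$, (A2) and (12) give

$$\sum_x\mu_x(b_x-b'_x)\le\langle\mu,\mathbf B\mathbf 1_W\rangle\le Cd|W|/n+C\sqrt d\,\|\mu\|\sqrt{|W|}=O(\zeta d).$$

In both cases, pairing with (11) gives (13), by the second recursion in (2).

**Counting the errors.** At $t=0$ we obtain $\langle\mu_0,w\rangle=m_{k+1}+O(\zeta)$. This is negative if $\eta$ is small and $C_0$ and $n$ are large. It holds for every admissible $R'$, so more than half of the vertices of $R$ have $w_x<0$. By Lemma 2(a), reversing the sign of $u$ leaves at least $cn$ errors. Hence $\operatorname{err}(u)\ge\lfloor cn/d^k\rfloor$. ∎

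### B.5 Proof of Theorem 1, part 3

**The attack.** For a small constant $\eta>0$, fix $S\subset V_1$ of size $m=\lfloor\eta n/d^2\rfloor$. Since $d\le n^{1/5}$, we have $m/d^2\to\infty$. By (4), with high probability every vertex has at most $C\varepsilon d$ neighbors in $S$ in the graph $G$. Delete all crossing edges at $S$, and complete $S$ to a clique.

The trial vector $\mathbf 1_S-(m/n)\mathbf 1$ gives $\lambda\le a+C\varepsilon d$. Hence $b-C\varepsilon d\le\kappa_x\le2d$ for $x\notin S$.

**A series for $u$.** Let $\mathbf D$ be diagonal, with entries $1/\kappa_x$ outside $S$ and $0$ on $S$. Put

$$\mathbf T=\mathbf D(\mathbf A+\mathbf B'),\qquad\mathbf E=\mathbf T-\mathbf D\bar{\mathbf N},\qquad z=(a-b)\mathbf Ds .$$

By (5), $\|\mathbf B-\mathbf B'\|\le2\|\mathbf B\operatorname{diag}(\mathbf 1_S)\|\le C\sqrt d$. Therefore $\|\mathbf E\|\le C/\sqrt d$. The absolute row and column sums of $\mathbf T$ and $\mathbf E$ are $O(1)$, and the entries of $\mathbf T-\mathbf E$ are $O(1/n)$.

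Normalize $\|u\|^2=m$, and let $y$ equal $u$ on $S$ and $0$ elsewhere, so that $\|y\|_1\le m$. The eigenvector equation outside $S$ says that $u=y+\mathbf Tu$. Since $\bar{\mathbf N}u=(a-b)\bar ws$, we get

$$u=\sum_{j\ge0}\mathbf E^j(y+\bar wz). \tag{14}$$

We pair (14) with $s$, recalling that $\langle s,u\rangle=n\bar w$. Bounding the first three terms in $\ell_1$ and the others in $\ell_2$ gives

$$\sum_{j\ge0}\|\mathbf E^jy\|_1\le Cm+C\sqrt{nm}\,d^{-3/2}\le Cm .$$

Since $a-b<b$, we have $0\le\langle s,z\rangle\le(1-c)n$. Also $\sum_{j\ge1}|\langle s,\mathbf E^jz\rangle|\le Cn/\sqrt d$. Hence $|\bar w|\le Cm/n$.

Now (14) gives $\|u-y\|=o(\sqrt m)$. By (8), $u$ varies by $O(d/\sqrt m)=o(1)$ on $S$. After a change of sign, we therefore have $y\ge\frac12\mathbf 1_S$.

For $j\le2$, the $j$th term of (14) equals $\mathbf T^jy+O(m/n)$ entrywise, and $\mathbf T^jy\ge0$. Writing $g$ for the sum of the remaining terms, we get

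$$u\ge\mathbf T^2y-C\eta/d^2-|g|,\qquad\|g\|^2\le Cm/d^3. \tag{15}$$

**Counting the errors.** For $x\in V_i\setminus S$, let $\pi_i(x)$ count the two-edge paths of $G$ from $S$ to $x$ with middle vertex in $V_1\setminus S$. Set $\pi_i=0$ elsewhere. These paths survive in $G'$, so $\mathbf T^2y\ge1/(8d^2)$ on the support of $\pi_i$.

The degree bounds give $\|\pi_i\|_1\ge cmd^2$. Two applications of (5) give $\|\pi_i\|\le\|\mathbf N^2\mathbf 1_S\|\le Cd\sqrt m$. By Cauchy–Schwarz, the support of $\pi_i$ has at least $cmd^2$ vertices.

Fix $\eta$ so that $C\eta\le1/16$ in (15). Then $u_x>0$ on this support, with at most $Cd^4\|g\|^2\le Cmd$ exceptions. So $u$ is positive on at least $cn$ vertices of each community, and $\operatorname{err}(u)\ge cn$. ∎

### B.6 Proof of Theorem 2, upper bound

Now $r>1$ is arbitrary and $\mathbf B'=\mathbf B$. By (A1) and (7), $\kappa_x\ge a-b-C\varepsilon d\ge cd$.

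**Lemma 3.** *For every set of insertions, $\bar w\ne0$. Normalize so that $\bar w=1$. Then $\|w-\mathbf 1\|\le C\sqrt{n/d}$ and $\lambda=2\bar b+O(1)$. Moreover, there is a constant $C_1$ such that for every integer $j\ge0$ with $C_1\tau\rho^j\le1/2$,*

$$\operatorname{dist}\big(w,[1-C_1\tau\rho^j,\,1+C_1\tau\rho^j]\big)\le\sqrt n\,(C/\sqrt d)^{j+1}. \tag{16}$$

*The constants do not depend on $j$.*

*Proof.* The vector $\delta=w-\bar w\mathbf 1$ has zero community means. By (A2),

$$\delta^T(\mathbf H-\lambda)\delta\ge(\min_x\kappa_x-C\sqrt d)\|\delta\|^2\ge cd\|\delta\|^2 .$$

By the eigenvector equation, the left side equals $-2\bar w\langle\delta,\xi\rangle$. Thus $\|\delta\|\le C|\bar w|\sqrt{n/d}$, which also forces $\bar w\ne0$. By (7), $\lambda=2\bar b+2\langle\xi,\delta\rangle/n=2\bar b+O(1)$.

For $t\ge0$, put $\Delta(t)=\operatorname{dist}(w,[1-t,1+t])\le C\sqrt{n/d}$. Let $t\le1$ and write $w=f+g$, where $f$ is $w$ clipped to $[1-t,1+t]$. For $x\notin Z$,

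$$\kappa_x=a-b+O(\tau d),\qquad\big|(\mathbf Af-\mathbf Bf)_x-(a-b)\big|\le dt+C\tau d .$$

On $Z$, both $\kappa_x$ and $(\mathbf Af-\mathbf Bf)_x$ are $O(d)$. Using (6) and $d=\rho(a-b)$, we obtain for all $x$

$$|h_x-\kappa_x|\le\kappa_x(\rho t+C\tau)+g_x^*+Cd\,\mathbf 1_Z(x).$$

Proposition 1 gives

$$\Delta(\rho t+C\tau)\le C\Delta(t)/\sqrt d+C\sqrt{|Z|}.$$

Iterate from $t=0$. After $j$ rounds, the half-width is at most $C_1\tau\rho^j$ and the distance is at most $\sqrt n(C/\sqrt d)^{j+1}+C\sqrt{|Z|}$. Since $j=O(\log d)$, (A3) shows that the last term can be absorbed into the first. ∎

The largest admissible $j$ in Lemma 3 is $(1-o(1))\log d/(2\log\rho)$. Each entry $w_x\le0$ is at distance at least $1/2$ from the interval in (16). Hence

$$\operatorname{err}(u)\le4n(C/d)^{j+1}=ne^{-(1-o(1))I}.\qquad∎$$

### B.7 Proof of Theorem 2, lower bound

Put

$$\ell=\Big\lceil\frac{\log(\sqrt d\,\log^2d)}{\log\rho}\Big\rceil,\qquad m=\Big\lfloor\frac n{d^2(2d)^\ell}\Big\rfloor .$$

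Since $d^2(2d)^\ell=e^{(1+o(1))I}$, it suffices to force $m/2$ errors. We may assume that $m\ge1$. Then $d=n^{o(1)}$, so (A4) applies.

Before $G$ is drawn, fix a set $R\subset V_1$ of $m$ *roots*. Let $\Omega$ and $\Omega^+$ be the sets of vertices within distance $\ell-1$ and $\ell$ of $R$ in $G$, respectively. Then $|\Omega^+|\le2n/d^2$. Put $\mathbf Q=\mathbf I-\mathbf L/d$.

**Step 1: most roots are good.** Call $v\in R$ *good* if:

(i) no vertex of $Z$ is within distance $\ell$ of $v$;

(ii) $|(\mathbf Q^\ell s)_v|\le\rho^{-\ell}\log d$;

(iii) at most $d^{\ell-1}$ self-avoiding paths of length $\ell$ from $v$ end in $\Omega$.

By (A3), condition (i) fails for at most $2(2d)^\ell|Z|=o(n)$ vertices of $V$.

For (ii), Lemma 3 with no insertions gives $\mathbf L\succeq2b-C\sqrt d$ on $\mathbf 1^\perp$. Since $\bar{\mathbf N}\succeq0$, (A1) and (A2) give $\mathbf L\preceq d+C\varepsilon d$. So the eigenvalues of $\mathbf Q$ on $\mathbf 1^\perp$ lie in $[-C\varepsilon,\ \rho^{-1}+C/\sqrt d]$, and $\|\mathbf Q^\ell s\|\le2\rho^{-\ell}\sqrt n$. Thus (ii) fails for $o(n)$ vertices. By the symmetry of the model, a fixed root violates (i) or (ii) with probability $o(1)$.

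For (iii), we compute a first moment in the unconditioned model. Fix $v$, and give each sequence of distinct vertices $v=x_0,\dots,x_\ell$ a weight equal to the probability that it is a path of $G$. The total weight is at most $d^\ell$. The sequences that visit another root have total weight at most $\ell mpd^{\ell-1}$.

Take any other sequence, with vertex set $X$, and condition on its edges being present. If $x_\ell\in\Omega$, then some path of length less than $\ell$ joins $R$ to $x_\ell$. That path must use an edge outside the sequence. Cutting it at its visits to $X$ gives a path of length between $1$ and $\ell-1$ from $R\cup X$ to $X$ that uses no edge of the sequence. Between two given vertices, the expected number of such paths of length $t$ is at most $pd^{t-1}$. So the conditional probability that $x_\ell\in\Omega$ is at most $C\ell^3mpd^{\ell-2}$.

Since $p\le2d/n$, the expected number of paths counted in (iii) is at most $C\ell^3d^{\ell-3}$. Hence (iii) fails with probability $o(1)$. By Markov's inequality, with high probability at least $3m/4$ roots are good.

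**Step 2: the attack.** For $i=1,2$, complete the following set to a clique:

$$K_i=\{x\in V_i\setminus\Omega:\ s_x\xi_x>0\ \text{ or }\ x\in\Omega^+\}.$$

Normalize $\bar w=1$ and put $z=u-s$. Then $|z|=|w-\mathbf 1|$ entrywise, and $z$ has zero community means. We show that

$$z_x\le-c/\sqrt d\qquad\text{for all }x\in K_1\cup K_2. \tag{17}$$

The vector $\xi$ sums to zero on $V_i$, and $K_i$ differs from $\{x\in V_i:s_x\xi_x>0\}$ only inside $\Omega^+$. So (A4) gives $\sum_{x\in K_i}s_x\xi_x\ge cn\sqrt d$. Since $\|\xi\|\le C\sqrt{nd}$, this also gives $|K_i|\ge cn$.

No inserted edge leaves $K_i$, so $\mathbf 1_{K_i}^T(\mathbf L-\lambda)u=0$. By Lemma 3,

$$((\mathbf L-\lambda)s)_x=(2b_x-\lambda)s_x=2s_x\xi_x+O(1).$$

By Lemma 3, (A2) and Cauchy–Schwarz, both $\mathbf 1_{K_i}^T\mathbf Nz$ and $\sum_{x\in K_i}(a_x+b_x-d)z_x$ are $O(n)$. Therefore

$$(d-\lambda)\sum_{x\in K_i}z_x=-2\sum_{x\in K_i}s_x\xi_x+O(n)\le-cn\sqrt d .$$

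As $0<d-\lambda\le d$, the mean of $z$ on $K_i$ is at most $-c/\sqrt d$. By (8), $z$ varies on $K_i$ by $O(d/\sqrt n)=o(d^{-1/2})$. This proves (17).

**Step 3: the bias reaches the roots.** Let $R'$ be any set of at least $m/4$ good roots, and let $\mu_0$ be the uniform distribution on $R'$. For $t\le\ell$, put

$$\mu_t=\mathbf Q^t\mu_0,\qquad\pi_t=(\mathbf N/d)^t\mu_0 .$$

Both are supported within distance $t$ of $R'$, and hence outside $Z$. The rows of $\mathbf L$ and $\mathbf L'$ agree on $\Omega$, which contains the support of $\mu_t$ for $t<\ell$. Thus

$$(1-\lambda/d)^\ell\langle\mu_0,u\rangle=\langle\mu_\ell,u\rangle=\langle\mu_0,\mathbf Q^\ell s\rangle+\langle\mu_\ell,z\rangle. \tag{18}$$

By (ii) and the choice of $\ell$, the first term on the right is $o(d^{-1/2})$.

The matrix $\mathbf Q-\mathbf N/d$ is diagonal, with entries at most $2\tau$ in absolute value outside $Z$. The column sums of $\mathbf N/d$ outside $Z$ lie within $2\tau$ of $1$. Hence

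$$\|\mu_t-\pi_t\|_1\le C\ell\tau,\qquad\|\pi_t\|_1=1+O(\ell\tau).$$

From a good root, at most $\ell^2(d+2\tau d)^{\ell-1}\le C\ell^2d^{\ell-1}$ walks of length $\ell$ repeat a vertex. With (iii), this shows that $\pi_\ell$ has mass at most $C\ell^2/d$ on $\Omega$.

Let $\pi$ be the restriction of $\pi_\ell$ to $V\setminus\Omega$, and let $\sigma=\mu_\ell-\pi$. The vector $\pi$ is nonnegative, has mass $1-o(1)$, and is supported on $K_1\cup K_2$. By (17),

$$\langle\pi,z\rangle\le-c/\sqrt d .$$

It remains to bound $\langle\sigma,z\rangle$. We have $\|\sigma\|_1\le d^{-1/2+o(1)}$. By (5), $\|\mu_{t+1}\|\le C\tau\|\mu_t\|+C/\sqrt n$, and the same holds for $\pi_t$. Hence

$$\|\sigma\|\le\frac{C(C\tau)^\ell}{\sqrt m}+\frac C{\sqrt n}\le\frac{Cd\,(C\log^2d)^\ell}{\sqrt n}=\frac{d^{o(\ell)}}{\sqrt n}.$$

Apply (16) with $j=\lfloor\ell/2\rfloor$. It gives $z=f+g$ with $|f|\le d^{-1/4+o(1)}$ and $\|g\|\le\sqrt n\,d^{-(1-o(1))\ell/4}$. Therefore

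$$|\langle\sigma,z\rangle|\le d^{-3/4+o(1)}+d^{-(1-o(1))\ell/4}=o(d^{-1/2}).$$

The right side of (18) is thus negative, and so $\langle\mu_0,u\rangle<0$. This holds for every admissible $R'$. Hence fewer than $m/4$ good roots have $u_v\ge0$, and at least $m/2$ roots have $u_v<0$. Finally, Lemma 3 gives $w_x>0$ for all but $O(n/d)$ vertices, so reversing the sign of $u$ does not reduce the error. We conclude that $\operatorname{err}(u)\ge m/2$. ∎
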